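# The Piecewise Levenberg–Marquardt Method with Weak Regularization: Convex Branches and Constant Rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Levenberg–Marquardt method for constrained piecewise smooth equations is known to converge superlinearly when its regularization parameter behaves like the residual to a power $\theta\in(0,2]$. This requires the active selections to have Lipschitz-continuous derivatives, to satisfy a local Lipschitzian error bound, and to have no spurious feasible zeros. Under these assumptions, we prove local R-superlinear convergence for all $\theta\in(0,4)$ if the solution sets of the active selections are locally convex. For smooth equations with polyhedral constraints and $\theta\in(3,4)$, convexity is also necessary for convergence on all such equations with a given solution set. If the constraints are polyhedral and a facial constant rank condition holds, the regularization parameter needs no lower bound. Without either condition the exact range is $\theta\in(0,3)$, and the constraint set need only be closed. For Karush–Kuhn–Tucker systems near a noncritical multiplier, we obtain R-superlinear convergence for $\theta\in(0,4)$ and, under strict complementarity, Q-quadratic convergence for $\theta\in[1,3]$. Both upper limits are sharp.

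**Keywords:** constrained equation, piecewise smooth equation, nonisolated solution, local error bound, constant rank, noncritical multiplier, Levenberg–Marquardt method

## 1. INTRODUCTION

This paper concerns the problem

$$\Phi(u)=0,\quad u\in P, \tag{1.1}$$

with a piecewise smooth mapping $\Phi:\mathbb R^p\to\mathbb R^q$ and a nonempty closed set $P\subset\mathbb R^p$. Its solution set is denoted by $U$.

The constrained Levenberg–Marquardt (LM) method [4, 17] moves from $u\in P$ to $u+v$, where $v$ is a global solution of

$$\text{minimize}\quad \frac12\|\Phi(u)+G(u)v\|^2+\frac12\sigma(u)\|v\|^2\quad\text{subject to}\quad u+v\in P. \tag{1.2}$$

Here $G(u)$ is the Jacobian of a smooth selection of $\Phi$ active at $u$. The regularization parameter is usually tied to the residual by

$$\sigma(u)\asymp\|\Phi(u)\|^\theta, \tag{1.3}$$

meaning that each side is bounded by a constant multiple of the other. As $\theta$ grows, the method approaches the Gauss–Newton method.

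The analysis of LM methods near nonisolated solutions under an error bound goes back to Yamashita and Fukushima [19]. Smooth constrained equations with $\theta\in(0,2]$ were treated in [4], and nonsmooth ones with $\theta=2$ in [8, 10]; see also the survey [11]. Our starting point is the theorem of Izmailov, Uskov and Yan [16, Theorem 3.1]. For convex $P$ and $\theta\in(0,2]$, it gives the Q-order $\min\{\theta+1,2\}$ under the $P$-property and the error bound for active selections, both recalled in Section 3.

Whether that theorem has a counterpart for $\theta\in(2,4)$ is left open in [16]. For smooth equations and $\theta\in(2,3)$, the distances to the solution set are known to decrease superlinearly [9, 20]. Values $\theta\ge4$ cannot be allowed in general [11], and a loss of quadratic convergence for $\theta>3$ was observed numerically in [3].

We answer the question and show that the answer depends on the geometry of the *branches*, that is, the solution sets of the active selections. The table lists the local convergence results. Every row keeps the assumptions of [16] on $\Phi$, and the first two do not require $P$ to be convex.

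| Additional assumption | Range of $\theta$ | Rate |
|---|---|---|
| none | $(0,3)$ | Q-order $\min\{\theta+1,2,4-\theta\}$ |
| locally convex branches | $(0,4)$ | R-order $\min\{\theta+1,2,3-\theta/2\}$ |
| Karush–Kuhn–Tucker (KKT) system, noncritical strictly complementary multiplier | $(0,4)$ | R-order $\min\{\theta+1,2,5-\theta\}$, which is a Q-order if $\theta\le3$ |
| polyhedral $P$, facial constant rank | $(0,\infty)$ | Q-order $\min\{\theta+1,2\}$ |

The upper limits on $\theta$ and the orders stated for $\theta>2$ in the first three rows cannot be improved. We also prove a converse to the second row. If $P$ is polyhedral and a smooth equation satisfying the error bound has a solution set that is not locally convex, then for each $\theta\in(3,4)$ the method cycles on another such equation with locally the same solution set.

The last row includes the minimum-norm Gauss–Newton method. The classical theory of that method assumes constant rank without constraints [6], or a regularity condition of Robinson type [7]. Robinson's condition never holds for the selections of the complementarity reformulation used in [16], whereas our condition follows from each of the constraint qualifications mentioned there.

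We use the following notation. All norms are Euclidean, $B(u,\delta)$ is a closed ball, and $\operatorname{ri}$ denotes relative interior. A set is *convex near* $\bar u$ if its intersection with some ball around $\bar u$ is convex. Unless stated otherwise, $O$, $o$ and $\asymp$ refer to $u\in P$ tending to a fixed solution $\bar u$. A sequence $u^k\to u^*$ has Q-order $\tau>1$ if $\|u^{k+1}-u^*\|=O(\|u^k-u^*\|^\tau)$. It has R-order $\tau$ if $\|u^k-u^*\|$ is majorized by a sequence tending to zero with Q-order $\tau$.

Section 2 gives an abstract convergence statement. The main theorem is proved in Section 3 and extended to inexact steps in Section 4. Section 5 contains the converse result and the examples on sharpness. Section 6 treats complementarity and KKT systems.

## 2. LOCAL CONVERGENCE FRAMEWORK

For $\theta>2$, a step can be much longer than the residual. Frameworks admitting such steps are due to Fischer and Strasdat [12]. We prove the variant needed here.

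Let $\varphi:\mathbb R^p\to\mathbb R_+$, and in this section let $U=\{u\in P\mid\varphi(u)=0\}$. Fix $\bar u\in U$, and let $\Psi(u)\subset P$ be a nonempty set for each $u\in P$ near $\bar u$. We say that the process $u^{k+1}\in\Psi(u^k)$ *converges locally* if, for every $\delta>0$ and every $u^0\in P$ close enough to $\bar u$, each sequence it generates stays in $B(\bar u,\delta)$ and converges to a point of $U$.

**Theorem 2.1:**
*Let $P$ be closed, let $\varphi$ be continuous near $\bar u$, and let $\varphi(u)=O(\operatorname{dist}(u,U))$. Suppose that for some $\alpha>0$ and $\tau>1$,*

$$u^+-u=O(\varphi(u)^\alpha),\qquad \varphi(u^+)=O(\varphi(u)^\tau), \tag{2.4}$$

*uniformly in $u^+\in\Psi(u)$. Then the process converges locally with R-order $\tau$. If also*

$$\varphi(u^+)=O\big((\varphi(u)+\|u^+-u\|)^\beta\big) \tag{2.5}$$

*with $\alpha\beta>1$, then it converges with Q-order $\alpha\beta$.*

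*Proof*
Reduce $\delta$ so that the assumed estimates hold on $P\cap B(\bar u,\delta)$, and so that $\varphi(u^+)\le\varphi(u)/2$ there. While the iterates remain in this ball, the total length of the steps taken from $u^k$ on is at most $C\varphi(u^k)^\alpha$, with a fixed $C$.

If $\|u^0-\bar u\|+C\varphi(u^0)^\alpha\le\delta$, induction shows that the iterates never leave the ball. They converge to some $u^*\in U$, and $e_k=\|u^k-u^*\|\le C\varphi(u^k)^\alpha$. The right-hand side has Q-order $\tau$.

Since $\varphi(u^k)=O(e_k)$, estimate (2.5) gives

$$e_{k+1}\le C\varphi(u^{k+1})^\alpha=O\big((e_k+e_{k+1})^{\alpha\beta}\big).$$

As $\alpha\beta>1$, this forces $e_{k+1}\le e_k$ for large $k$. Hence $e_{k+1}=O(e_k^{\alpha\beta})$. □

## 3. THE PIECEWISE SMOOTH CASE: LOCAL CONVERGENCE WITH WEAK REGULARIZATION

Let $\Phi$ be continuous near $\bar u\in U$, with $\Phi(u)\in\{\Phi^1(u),\dots,\Phi^s(u)\}$ for all $u$. The selections $\Phi^j$ are assumed to have Lipschitz-continuous derivatives near $\bar u$. Then $\Phi$ is Lipschitz-continuous near $\bar u$ [13, Theorem 2.1]. Put

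$$\mathcal A(u)=\{j\mid\Phi^j(u)=\Phi(u)\},\qquad U_j=\{u\in P\mid\Phi^j(u)=0\}.$$

By continuity, $\mathcal A(u)\subset\mathcal A(\bar u)$ for $u$ near $\bar u$. The piecewise LM method uses in (1.2) any matrix

$$G(u)\in\{(\Phi^j)'(u)\mid j\in\mathcal A(u)\}. \tag{3.6}$$

If $\sigma(u)>0$, problem (1.2) is solvable by coercivity, and its solution is unique when $P$ is convex. For polyhedral $P$ we also allow $\sigma(u)=0$. The problem is then still solvable, because a linear image of a polyhedron is closed, and we take its solution of least norm. At points of $U$ we take $v=0$.

The two assumptions of [16] are the following. The *$P$-property* [10] requires that $U_j\subset U$ near $\bar u$ for every $j\in\mathcal A(\bar u)$. The error bound for active selections is

$$\operatorname{dist}(u,U_j)=O(\|\Phi^j(u)\|)\quad\forall\,j\in\mathcal A(\bar u). \tag{3.7}$$

We need one more definition. Let $P=\{u\mid\langle a_i,u\rangle\le b_i,\ i=1,\dots,l\}$, and let $F$ be smooth with $F(\bar u)=0$. Set

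$$S=\{w\in P\mid F'(\bar u)(w-\bar u)=0\},\qquad I_0=\{i\mid\langle a_i,w\rangle=b_i\ \ \forall\,w\in S\}.$$

The subspace $L=\{\xi\mid\langle a_i,\xi\rangle=0\ \forall\,i\in I_0\}$ is parallel to the smallest face of $P$ containing $S$. We say that $F$ satisfies the *facial constant rank condition* if

$$\dim F'(u)L\ \text{ is constant for }u\in\mathbb R^p\text{ near }\bar u. \tag{3.8}$$

Equivalently, the rows of $F'(u)$ together with $a_i$, $i\in I_0$, have constant rank. This is the constraint qualification called constant rank of the subspace component (CRSC) [2, 18], applied to the system $F(u)=0$, $u\in P$. Its interpretation through faces is taken from [1].

**Theorem 3.1:**
*Let $P$ be closed, and let $\Phi$ be piecewise smooth near $\bar u\in U$, with selections having Lipschitz-continuous derivatives near $\bar u$. Assume the $P$-property, (3.6) and (3.7).*

*(a) Let $U_j$ be convex near $\bar u$ for every $j\in\mathcal A(\bar u)$, and let (1.3) hold with $\theta\in(0,4)$. Then the piecewise LM method converges locally with R-order $\min\{\theta+1,\,2,\,3-\theta/2\}$. The residuals tend to zero with this Q-order.*

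*(b) Let $P$ be polyhedral, and let every $\Phi^j$, $j\in\mathcal A(\bar u)$, satisfy (3.8), in which case (3.7) holds automatically. Assume only that $0\le\sigma(u)=O(\|\Phi(u)\|^\theta)$ for some $\theta>0$. Then the method converges locally with Q-order $\min\{\theta+1,\,2\}$.*

*(c) With no further assumption on the problem, let (1.3) hold with $\theta\in(0,3)$. Then the method converges locally with Q-order $\min\{\theta+1,\,2,\,4-\theta\}$.*

Part (c) with convex $P$ and $\theta\le2$ is the convergence statement of [16, Theorem 3.1]. That convexity of $P$ can be dropped was known for $\theta=2$ [11].

The proof rests on two lemmas. For the first, take $u\in P\setminus U$ near $\bar u$, let $j$ be the index used in (3.6), and let $v$ solve (1.2). Write

$$F=\Phi^j,\quad r=\|\Phi(u)\|=\|F(u)\|,\quad \sigma=\sigma(u),\quad u^+=u+v,$$

$$\ell(w)=F(u)+F'(u)(w-u),\qquad m=\|\ell(u^+)\|.$$

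Let $\hat u$ and $\hat u^+$ be projections of $u$ and $u^+$ onto $U_j$, and let $d$ and $d^+$ be the corresponding distances. Then $d\asymp r$ and $d^+\le d+\|v\|$. Optimality of $v$ means that

$$m^2+\sigma\|v\|^2\le\|\ell(w)\|^2+\sigma\|w-u\|^2\quad\forall\,w\in P. \tag{3.9}$$

There are finitely many selections, so all estimates below are uniform in $j$.

**Lemma 3.1:**
*Under the general assumptions of Theorem 3.1:*

*(i) $m^2+\sigma\|v\|^2=O(r^4+\sigma r^2)$;*

*(ii) if $v\to0$, then $\Phi(u^+)=O(d^+)$ and $d^+=O(m+\|v\|^2)$;*

*(iii) if $v\to0$ and $U_j$ is convex near $\bar u$, then $d^+=O(m+r^2+r\|v\|)$;*

*(iv) if $v=O(r)$, then $m=O(r^2+\sigma r)$.*

*Proof*
For $w$ near $\bar u$ we have $F(w)-\ell(w)=O(\|w-u\|^2)$. In particular, $\ell(\hat u)=O(r^2)$. Taking $w=\hat u$ in (3.9), as in [19], gives (i).

If $v\to0$, then $\hat u^+\to\bar u$, so $\hat u^+\in U$ by the $P$-property. Lipschitz continuity gives $\Phi(u^+)=O(d^+)$. By (3.7), $d^+=O(\|F(u^+)\|)=O(m+\|v\|^2)$. This proves (ii).

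In (iii), $F$ vanishes on the segment joining $\hat u$ and $\hat u^+$, so $F'(\hat u)(\hat u^+-\hat u)=0$. Since $\|\hat u^+-\hat u\|\le2(d+\|v\|)$,

$$\ell(\hat u^+)=\ell(\hat u)+(F'(u)-F'(\hat u))(\hat u^+-\hat u)=O(r^2+r\|v\|).$$

The points $u$, $u^+$ and $\hat u^+$ all tend to $\bar u$. Therefore

$$F(u^+)=F(u^+)-F(\hat u^+)=F'(u)(u^+-\hat u^+)+o(d^+)=\ell(u^+)-\ell(\hat u^+)+o(d^+).$$

Now (3.7) gives $d^+=O(m+r^2+r\|v\|)+o(d^+)$, which implies (iii).

In (iv), we have $d^+=O(r)$ and $\ell(\hat u^+)=O(r^2)$. Moreover,

$$\|\hat u^+-u\|^2-\|v\|^2\le(2\|v\|+d^+)d^+=O(rd^+).$$

Taking $w=\hat u^+$ in (3.9) and using (ii), we get

$$m^2=O(r^4+\sigma rd^+)=O(r^4+\sigma r^3+\sigma rm).$$

This quadratic inequality in $m$ yields (iv). □

Estimate (iii) is the reason convexity matters: the term $\|v\|^2$ in (ii) is replaced by $r\|v\|$, which is much smaller for long steps.

The second lemma shows that under (3.8) a long step can be replaced by a short feasible step with the same linearized residual. Its first assertion is known [2, 18], but the proof is short and we include it.

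**Lemma 3.2:**
*Let $P$ be polyhedral. Let $F$ be continuously differentiable near $\bar u\in P$, with $F(\bar u)=0$, and let (3.8) hold. For $u\in P$ put $r=\|F(u)\|$.*

*(i) The distance from $u$ to $\{w\in P\mid F(w)=0\}$ is $O(r)$.*

*(ii) If $u+v\in P$ and $F'(u)v=O(r)$, then for $u$ close enough to $\bar u$ there is $\tilde v=O(r)$ with $u+\tilde v\in P$ and $F'(u)\tilde v=F'(u)v$.*

*Proof*
By averaging points of $S$, choose $\bar w\in S$ at which all inequalities with $i\notin I_0$ are strict. Let $I_1$ consist of the indices outside $I_0$ that are active at $\bar u$. Then $\bar\xi=\bar w-\bar u$ satisfies

$$\bar\xi\in L\cap\ker F'(\bar u),\qquad\langle a_i,\bar\xi\rangle<0\quad\forall\,i\in I_1.$$

For $w\in P$, write $w-\bar u=\xi(w)+\zeta(w)$ with $\xi(w)\in L$ and $\zeta(w)\in L^\perp$. The component $\zeta(w)$ lies in the closed cone

$$K=\{\zeta\in L^\perp\mid\langle a_i,\zeta\rangle\le0\ \ \forall\,i\in I_0\}.$$

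Let $\Pi(u)$ be the orthogonal projector onto $(F'(u)L)^\perp$. By (3.8), it is continuous near $\bar u$. We claim that for some $c>0$ and all $u$ near $\bar u$,

$$\|\Pi(u)F'(u)\zeta\|\ge c\|\zeta\|\quad\forall\,\zeta\in K. \tag{3.10}$$

Suppose that $\zeta\in K$ and $\Pi(\bar u)F'(\bar u)\zeta=0$. Then $F'(\bar u)(\xi+\zeta)=0$ for some $\xi\in L$, and $\bar w+t(\xi+\zeta)\in S$ for small $t>0$. The definition of $I_0$ gives $\zeta\in L$, so $\zeta=0$. Compactness of the unit sphere and continuity now give (3.10).

Apply the constant rank theorem to the restriction of $F$ to $\bar u+L$, and let $M$ be the zero set of this restriction. We obtain two facts.

- For $w\in\bar u+L$ near $\bar u$, we have $\operatorname{dist}(w,M)=O(\|F(w)\|)$.
- A neighborhood of $\bar u$ in $\bar u+L$ is mapped onto an embedded $C^1$ manifold whose tangent space at $0$ is $F'(\bar u)L$. Hence $\Pi(\bar u)F(w)=o(\|F(w)\|)$ as $w\to\bar u$ in $\bar u+L$.

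Take $w=\bar u+\xi(u)$. Then $F(u)=F(w)+F'(\bar u)\zeta(u)+o(\|\zeta(u)\|)$. Applying $\Pi(\bar u)$ and (3.10), we find $c\|\zeta(u)\|\le r+o(r+\|\zeta(u)\|)$. Thus

$$\zeta(u)=O(r). \tag{3.11}$$

To prove (i), use (3.11) and the first fact to find $z\in M$ with $z-u=O(r)$. For fixed $t>0$, we have $F(z+tr\bar\xi)=o(r)$. So there is $z'\in M$ with $z'=z+tr\bar\xi+o(r)$. This point satisfies the constraints in $I_0$ as equalities. It satisfies those in $I_1$ if $t$ is fixed large enough, and the remaining ones because $z'\to\bar u$. Hence $z'\in P$, which proves (i).

To prove (ii), write $v=\xi+\zeta$, where $\xi\in L$ and $\zeta=\zeta(u+v)-\zeta(u)$. Since $\Pi(u)F'(u)\xi=0$, relations (3.10) and (3.11) give

$$c\|\zeta(u+v)\|\le\|\Pi(u)F'(u)(v+\zeta(u))\|=O(r).$$

Therefore $\zeta=O(r)$ and $F'(u)\xi=O(r)$.

By (3.8), the nonzero singular values of $F'(u)|_L$ are bounded away from zero. So there is $\xi'\in L$ with $F'(u)\xi'=F'(u)\xi$ and $\xi'=O(r)$. Also by (3.8), the projection $\bar\xi(u)$ of $\bar\xi$ onto $L\cap\ker F'(u)$ tends to $\bar\xi$. Put

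$$\tilde v=\zeta+\xi'+tr\,\bar\xi(u).$$

Then $F'(u)\tilde v=F'(u)v$, and $\langle a_i,u+\tilde v\rangle=\langle a_i,u+v\rangle\le b_i$ for $i\in I_0$. For a sufficiently large fixed $t$, we have $\langle a_i,\tilde v\rangle\le0$ for $i\in I_1$. The other constraints hold because $u+\tilde v\to\bar u$. □

*Proof of Theorem 3.1*
Put $\beta=\min\{\theta+1,2\}$. Let $\alpha=\min\{1,2-\theta/2\}$ in parts (a) and (c), and $\alpha=1$ in part (b). We first show that in all three cases

$$v=O(r^\alpha),\qquad m=O(r^\beta). \tag{3.12}$$

In (a) and (c), Lemma 3.1(i) and (1.3) give $\|v\|^2=O(r^{4-\theta}+r^2)$, which is the first estimate. The second follows from Lemma 3.1(i) if $\theta\ge2$, and from Lemma 3.1(iv) if $\theta<2$.

In (b), condition (3.7) follows from Lemma 3.2(i). Taking $w=u$ in (3.9) gives $m\le r$, so $\|F'(u)v\|\le2r$. Let $\tilde v$ be given by Lemma 3.2(ii). Then $\ell(u+\tilde v)=\ell(u^+)$, and consequently $\|v\|\le\|\tilde v\|=O(r)$. Indeed, this follows from (3.9) with $w=u+\tilde v$ if $\sigma>0$, and from the least-norm choice if $\sigma=0$. Lemma 3.1(iv) completes (3.12).

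We now apply Theorem 2.1 with $\varphi=\|\Phi\|$. By Lemma 3.1(ii) and (3.12),

$$\Phi(u^+)=O(r^\beta+\|v\|^2)=O\big((r+\|v\|)^\beta\big)=O(r^{\alpha\beta}).$$

In (b) we have $\alpha\beta=\beta>1$. In (c) we have $\alpha\beta=\min\{\theta+1,2,4-\theta\}>1$. Both parts follow.

In (a), Lemma 3.1(iii) gives the stronger estimate

$$\Phi(u^+)=O(r^\beta+r^{1+\alpha})=O\big(r^{\min\{\theta+1,\,2,\,3-\theta/2\}}\big).$$

For $\theta<4$, this exponent exceeds $1$ and $\alpha>0$. So (2.4) holds, and (a) follows. □

## 4. THE PIECEWISE SMOOTH CASE: INEXACT STEPS

Let $\chi_u$ denote the objective function of (1.2), and let $\psi:P\to\mathbb R_+$ be a tolerance. We now accept any $v\in P-u$ such that

$$\chi_u(v)\le\chi_u(v')+\psi(u)\|v'-v\|\quad\forall\,v'\in P-u. \tag{4.13}$$

For convex $P$, this holds whenever the first-order optimality condition of (1.2) is satisfied up to a vector of norm at most $\psi(u)$. The latter is the criterion of [4, 16], so the next theorem contains [16, Theorem 4.1].

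**Theorem 4.1:**
*Parts (a) and (c) of Theorem 3.1 remain valid for steps satisfying (4.13) with*

$$\psi(u)=O\big(\|\Phi(u)\|^{\min\{\theta+1,\;2+\theta/2\}}\big).$$

*Part (b) remains valid if $\sigma>0$ on $P\setminus U$ and $\psi(u)=O(\sigma(u)\|\Phi(u)\|)$.*

*Proof*
With $\alpha$ as in the preceding proof, $\psi(u)=O(\sigma r^\alpha)$ in every case. The right-hand side of (3.9) acquires the term $2\psi(u)\|w-u^+\|$. Parts (ii) and (iii) of Lemma 3.1 do not use (3.9), so it suffices to recover (3.12). Its proof used four choices of $w$.

In (a) and (c), the choice $w=\hat u$ now gives

$$m^2+\sigma\|v\|^2=O(\sigma r^{2\alpha}+\sigma r^\alpha\|v\|).$$

Hence $v=O(r^\alpha)$ and $m^2=O(\sigma r^{2\alpha})$. The last quantity is $O(r^4)$ for $\theta\ge2$.

The choice $w=\hat u^+$ is needed only when $\alpha=1$. The new term is then $O(\sigma rd^+)$, which is already present in the proof of Lemma 3.1(iv).

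In (b), the choice $w=u$ gives $m^2+\sigma\|v\|^2\le r^2+O(\sigma r\|v\|)$, so $m=O(r)$. The choice $w=u+\tilde v$ then gives $\|v\|^2=O(r^2+r\|v\|)$, so $v=O(r)$. □

## 5. THE SMOOTH CASE: NECESSITY OF CONVEXITY AND SHARPNESS

Throughout this section, $P$ is polyhedral, $F$ has a Lipschitz-continuous derivative near $\bar u$, and $Z=\{u\in P\mid F(u)=0\}$ contains $\bar u$. We assume that

$$\operatorname{dist}(u,Z)=O(\|F(u)\|). \tag{5.14}$$

A mapping $\Phi$ from $\mathbb R^p$ to a Euclidean space is called *admissible* if its derivative is Lipschitz-continuous near $\bar u$ and $\|\Phi(u)\|\asymp\operatorname{dist}(u,Z)$. These are exactly the smooth mappings that satisfy the general assumptions of Theorem 3.1 and have the solution set $Z$ near $\bar u$.

**Theorem 5.1:**
*In this setting, for each $\theta\in(3,4)$ the following are equivalent:*

*(i) for every admissible $\Phi$, the LM method with $\sigma=\|\Phi\|^\theta$ converges locally;*

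*(ii) $Z$ is convex near $\bar u$;*

*(iii) $Z$ coincides near $\bar u$ with a polyhedron.*

*If these properties fail, then for some admissible $\Phi$ the method has cycles of length two arbitrarily close to $\bar u$.*

We first show how to prescribe LM steps without changing the solution set. We then locate curved parts of $Z$.

**Lemma 5.1:**
*Let $\theta\ge2$, let $u^k\in P\setminus Z$ tend to $\bar u$, and put $d_k=\operatorname{dist}(u^k,Z)$. Suppose that the balls $B(u^k,d_k/4)$ are pairwise disjoint. Let $v^k\ne0$ satisfy $u^k+v^k\in P$ and*

$$e^k:=F(u^k)+F'(u^k)v^k=O(d_k\|v^k\|),\qquad v^k=O(d_k^{2-\theta/2}). \tag{5.15}$$

*Then there is an admissible $\Phi$ such that, with $\sigma=\|\Phi\|^\theta$, the LM step at $u^k$ is $v^k$ for all large $k$.*

*Proof*
For $\sigma$ between $\|F(u^k)\|^\theta$ and $2\|F(u^k)\|^\theta$, we have $\sigma\|v^k\|^2=O(d_k^4)$. By the intermediate value theorem, for large $k$ this interval contains a number $\sigma_k$ with

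$$\sigma_k=\big(\|F(u^k)\|^2+4\sigma_k\|v^k\|^2\big)^{\theta/2}.$$

Discard the finitely many other indices.

Let $\omega$ be a smooth function that equals $1$ near $0$ and is supported in the open unit ball. With $s_k(u)=\langle v^k,u-u^k\rangle/\|v^k\|^2$, define

$$\Phi(u)=(F(u),0)+\sum_k\omega\Big(\frac{4(u-u^k)}{d_k}\Big)\Big(-s_k(u)e^k,\ \sqrt{\sigma_k}\,\|v^k\|\,(2-s_k(u))\Big).$$

The affine factor in the $k$th term has value $O(d_k^2)$ at $u^k$ and derivative $O(d_k)$. So this term and its first two derivatives are $O(d_k^2)$, $O(d_k)$ and $O(1)$, respectively. The supports are disjoint. Hence the series converges in $C^1$, and its partial sums have uniformly Lipschitz derivatives. Its sum therefore has a Lipschitz derivative and is $O(\operatorname{dist}(u,Z)^2)$. Thus $\Phi$ is admissible.

By construction, $\|\Phi(u^k)\|^\theta=\sigma_k$ and

$$\Phi(u^k)+\Phi'(u^k)v^k=(0,\sqrt{\sigma_k}\,\|v^k\|).$$

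The last row of $\Phi'(u^k)$ is $-\sqrt{\sigma_k}\,(v^k)^\top/\|v^k\|$. So the gradient of the strongly convex objective in (1.2) vanishes at the feasible point $v^k$. □

**Lemma 5.2:**
*Suppose that $Z$ does not coincide with a polyhedron near $\bar u$. Then every neighborhood of $\bar u$ contains a point $z\in Z$ for which there are subspaces $T\subset L$ with the following properties. Near $z$, the set $z+L$ is contained in $P$, and*

$$Z=\{z+\xi+\gamma(\xi)\mid\xi\in T\}.$$

*Here $\gamma$ takes values in $L\cap T^\perp$, has a Lipschitz derivative, satisfies $\gamma(0)=0$ and $\gamma'(0)=0$, and does not vanish identically on any neighborhood of $0$.*

*Proof*
Take an arbitrarily small open ball $\mathcal O$ around $\bar u$ on which (5.14) holds and $F'$ is Lipschitz. There is $\kappa>0$ such that

$$\operatorname{dist}(c+t(b-c),Z)\le\kappa t\|b-c\|^2\quad\forall\,b,c\in Z\cap\mathcal O,\ t\in[0,1], \tag{5.16}$$

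because $F(b)=F(c)=0$ implies $F(c+t(b-c))=O(t\|b-c\|^2)$.

Since $P$ has finitely many faces, we may shrink $\mathcal O$ so that whenever the relative interior of a face meets $Z\cap\mathcal O$, it meets $Z$ arbitrarily close to $\bar u$. Among the faces whose relative interiors meet $Z\cap\mathcal O$, let $Q$ be maximal by inclusion. Let $L$ be the subspace parallel to $Q$, and put $M=Z\cap\mathcal O\cap\operatorname{ri}Q$.

*Step 1: $Z$ is a graph near each $z\in M$.* This is essentially the result of Behling and Iusem [5], applied within $Q$. Each point of $P$ near $z$ lies in the relative interior of a face containing $Q$. By maximality, $Z\subset z+L$ near $z$.

Let $T_z=L\cap\ker F'(z)$, and let $\Pi$ be the orthogonal projector onto $F'(z)L$. By the implicit function theorem, the zero set of $\Pi F$ in $z+L$ is locally the graph of a mapping $\gamma_z:T_z\to L\cap T_z^\perp$. This mapping has a Lipschitz derivative, with $\gamma_z(0)=0$ and $\gamma_z'(0)=0$. Near $z$, the graph contains $Z$.

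Conversely, let $w$ tend to $z$ on the graph, and let $\hat w$ be a projection of $w$ onto $Z$. Since $\Pi F(w)=\Pi F(\hat w)=0$,

$$F'(z)(w-\hat w)=\Pi F'(z)(w-\hat w)=o(\|w-\hat w\|).$$

Hence $F(w)=o(\|w-\hat w\|)$, and the error bound gives $w=\hat w$. So $Z$ equals the graph near $z$.

It remains to exclude the possibility that every $\gamma_z$, $z\in M$, vanishes near $0$. Assume this, so that $Z=z+T_z$ near each $z\in M$. Fix $a\in M$ such that $B(\bar u,4\|a-\bar u\|)\subset\mathcal O$ and $\kappa\|a-\bar u\|\le1/2$. Define the polyhedron

$$C=(a+T_a)\cap P=(a+T_a)\cap Q.$$

*Step 2: $Z=C$ near each point of $C\cap\mathcal O$.* Consider the convex set $C^\circ=(a+T_a)\cap\mathcal O\cap\operatorname{ri}Q$. Its points near which $Z=a+T_a$ form a relatively open subset containing $a$. This subset is also closed in $C^\circ$. Indeed, a limit point $c\in C^\circ$ belongs to $M$, so $Z=c+T_c$ near $c$, and comparison at nearby points gives $c+T_c=a+T_a$.

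Thus $Z=a+T_a$ near every point of $C^\circ$. Since $C^\circ$ is dense in $C\cap\mathcal O$, we get $C\cap\mathcal O\subset Z$.

For $c\in C^\circ$ and small $t$, the left-hand side of (5.16) equals $t\operatorname{dist}(b,a+T_a)$. By Hoffman's error bound for linear systems [14], there is $\kappa'$ with $\operatorname{dist}(b,C)\le\kappa'\operatorname{dist}(b,a+T_a)$ for all $b\in P$. Using density again, we obtain

$$\operatorname{dist}(b,C)\le\kappa\kappa'\|b-c\|^2\quad\forall\,b\in Z\cap\mathcal O,\ c\in C\cap\mathcal O.$$

If $b\in Z$ is close enough to a point of $C\cap\mathcal O$, we may take for $c$ the projection of $b$ onto $C$. The inequality then forces $b\in C$.

*Step 3: $\bar u\in C$.* Suppose otherwise, and put $a^0=a$, $b^0=\bar u$. Given $a^i\in Z\cap C$ and $b^i\in Z\setminus C$, project their midpoint onto $Z$. Replace $a^i$ by this projection if it lies in $C$, and replace $b^i$ by it otherwise.

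By (5.16), the projection is within $\frac34\|a^i-b^i\|$ of both $a^i$ and $b^i$. So the two sequences stay in $B(\bar u,4\|a-\bar u\|)$ and converge to a common point of $C\cap\mathcal O$. Since $b^i\in Z\setminus C$ for all $i$, this contradicts Step 2.

Steps 2 and 3 show that $Z=C$ near $\bar u$, contrary to the hypothesis. □

*Proof of Theorem 5.1*
Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 3.1(a). Suppose that (iii) fails, and take $z$, $T$, $L$, $\gamma$ from Lemma 5.2. We work so close to $0$ that $\|\gamma'\|\le1$.

A Lipschitz function of one variable is the integral of its derivative. Hence there are a unit vector $e\in T$ and a small $s_0$ such that the curve $c(s)=z+se+\gamma(se)$ in $Z$ has a second derivative $c''(s_0)=2n\ne0$. For small $t>0$, put

$$u=c(s_0+t)-tc'(s_0+t),\qquad\tilde u=c(s_0)+tc'(s_0).$$

These points lie in $z+L$ near $z$, and hence in $P$. Also $t\le\|\tilde u-u\|\le2t$.

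Both $u-c(s_0)$ and $\tilde u-c(s_0+t)$ belong to $T^\perp$ and equal $-t^2n+o(t^2)$. Since $Z$ is locally the graph of a $1$-Lipschitz mapping, the distances $d$ and $\tilde d$ from $u$ and $\tilde u$ to $Z$ lie between $t^2\|n\|/2$ and $2t^2\|n\|$.

Differentiating $F(c(s))=0$ gives $F'(c(s_0))(\tilde u-c(s_0))=0$. Therefore

$$\begin{aligned}F(u)+F'(u)(\tilde u-u)&=\big[F(u)+F'(u)(c(s_0)-u)\big]+\big(F'(u)-F'(c(s_0))\big)(\tilde u-c(s_0))\\&=O(d^2+dt)=O(d\,\|\tilde u-u\|).\end{aligned}$$

Once $t$ is small enough, the constants here depend only on the Lipschitz constant of $F'$. The same estimate holds with $u$ and $\tilde u$ interchanged, using $c(s_0+t)$. Since $4-\theta<1$, small $t$ also ensures that

$$\|\tilde u-u\|\le\min\{d,\tilde d\}^{2-\theta/2},$$

and that $B(u,d/4)$ and $B(\tilde u,\tilde d/4)$ are disjoint.

Repeat the construction to get a sequence of pairs tending to $\bar u$. Choose each $t$ so that both new distances to $Z$ are less than a quarter of all earlier ones. Then all the balls are disjoint. Lemma 5.1, applied with the steps $\tilde u-u$ at $u$ and $u-\tilde u$ at $\tilde u$, gives the required cycles. In particular, (i) fails. □

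The construction also works for $\theta=3$ if $\|n\|$ stays bounded away from zero, since then $t=O(d^{1/2})$. This is the case for $F(x,y)=x^2-y$ and $P=\mathbb R^2$. Hence the restriction $\theta<3$ in Theorem 3.1(c) is exact.

Sharpness of the order for $\theta\le2$ is discussed in [11, 16]. The next example deals with larger $\theta$.

**Example 5.1:**
Let $P=\mathbb R^2$, $\bar u=0$, $F(x,y)=y$, $\theta\in(2,4)$ and $\alpha=2-\theta/2$. For exponents $\alpha_k\in\{\alpha,1\}$ and small $y_0>0$, put

$$y_{k+1}=y_k^{1+\alpha_k},\qquad x_k=\sum_{i\ge k}y_i^{\alpha_i},\qquad u^k=(x_k,y_k),\qquad v^k=u^{k+1}-u^k.$$

Then $d_k=y_k$, $\|v^k\|\asymp y_k^{\alpha_k}$ and $e^k=y_{k+1}$, so (5.15) holds. By Lemma 5.1, every sufficiently late tail of $\{u^k\}$ is an LM sequence for an equation whose solution set is locally a line.

If $\alpha_k=\alpha$ for all $k$, then $\|u^k\|\ge y_k=y_0^{(3-\theta/2)^k}$. So the R-order in Theorem 3.1(a) cannot be increased.

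If $\alpha_k=1$ for even $k$ and $\alpha_k=\alpha$ for odd $k$, then for even $k$,

$$\|u^k\|\asymp y_k+y_k^{4-\theta},\qquad\|u^{k+1}\|\asymp y_k^{4-\theta}.$$

For $\theta<3$, this shows that the Q-order in Theorem 3.1(c) cannot be increased. For $\theta\ge3$, it shows that the iterates in Theorem 3.1(a) need not converge Q-superlinearly.

## 6. APPLICATION TO COMPLEMENTARITY AND KKT SYSTEMS

Consider the system

$$a(x)=0,\quad b(x)\ge0,\quad c(x)\ge0,\quad\tilde c(x)\ge0,\quad\langle c(x),\tilde c(x)\rangle=0,$$

whose data have Lipschitz derivatives near a solution $\bar x$. Following [10, 16], introduce slack variables and put $u=(x,y,z,w)$,

$$\Phi(u)=\big(a(x),\,\min\{y,z\},\,c(x)-y,\,\tilde c(x)-z,\,b(x)-w\big),\qquad P=\{u\mid y,z,w\ge0\}.$$

Let $\bar u$ be the solution corresponding to $\bar x$. The selection $\Phi^I$ replaces $\min\{y_i,z_i\}$ by $y_i$ for $i\in I$, and by $z_i$ for $i$ in the complement $I^c$. Every zero of $\Phi^I$ in $P$ is a zero of $\Phi$, so the $P$-property holds. This selection is active at $\bar u$ exactly when $\bar x$ satisfies

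$$a(x)=0,\quad c_I(x)=0,\quad\tilde c_{I^c}(x)=0,\quad b(x)\ge0,\quad c_{I^c}(x)\ge0,\quad\tilde c_I(x)\ge0. \tag{6.17}$$

Call an active inequality of (6.17) *implicit* if its derivative at $\bar x$ vanishes on the whole linearized feasible cone. CRSC requires the gradients of the equalities and implicit inequalities to have constant rank near $\bar x$. It follows from the Mangasarian–Fromovitz constraint qualification, under which there are no implicit inequalities. It also follows directly from the relaxed constant rank constraint qualification.

**Corollary 6.1:**
*Suppose that every system (6.17) satisfied by $\bar x$ fulfills CRSC at $\bar x$. If $0\le\sigma(u)=O(\|\Phi(u)\|^\theta)$ with $\theta>0$, then the piecewise LM method converges locally with Q-order $\min\{\theta+1,2\}$. In particular, the minimum-norm piecewise Gauss–Newton method converges locally and Q-quadratically.*

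*Proof*
The linearized cone of the system $\Phi^I(u)=0$, $u\in P$, is the image of that of (6.17) under

$$\xi\mapsto(\xi,\,c'(\bar x)\xi,\,\tilde c'(\bar x)\xi,\,b'(\bar x)\xi).$$

So $I_0$ consists of the bounds on $y_I$, on $z_{I^c}$, and on the slacks of the implicit inequalities. Append the corresponding unit rows to $(\Phi^I)'(u)$, and add to each unit row the row that defines its slack variable. This shows that the rank equals the number of slack variables plus the rank appearing in CRSC. Hence (3.8) holds, and Theorem 3.1(b) applies. □

We turn to KKT systems, for which no constraint qualification will be assumed:

$$\Theta(x,\lambda,\mu):=f(x)+h'(x)^\top\lambda+g'(x)^\top\mu=0,\quad h(x)=0,\quad\min\{\mu,-g(x)\}=0.$$

Let $(\bar x,\bar\lambda,\bar\mu)$ be a solution, and let $f$, $h'$ and $g'$ have Lipschitz derivatives near $\bar x$. Put $u=(x,\lambda,\mu,z)$, $\bar u=(\bar x,\bar\lambda,\bar\mu,-g(\bar x))$, and

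$$\Phi(u)=\big(\Theta(x,\lambda,\mu),\,h(x),\,g(x)+z,\,\min\{\mu,z\}\big),\qquad P=\{u\mid\mu,z\ge0\}. \tag{6.18}$$

Let $A=\{i\mid g_i(\bar x)=0\}$, let $N$ be its complement, and let $A_+=\{i\mid\bar\mu_i>0\}$. Strict complementarity means that $A_+=A$. The multiplier $(\bar\lambda,\bar\mu)$ is *noncritical* [15] if every solution $(\xi,\eta,\zeta)$ of

$$\begin{gathered}\Theta'_x(\bar x,\bar\lambda,\bar\mu)\xi+h'(\bar x)^\top\eta+g'(\bar x)^\top\zeta=0,\quad h'(\bar x)\xi=0,\quad g'_{A_+}(\bar x)\xi=0,\\ \zeta_N=0,\qquad\min\{\zeta_i,-g_i'(\bar x)\xi\}=0\quad\forall\,i\in A\setminus A_+\end{gathered} \tag{6.19}$$

has $\xi=0$. Under this assumption, quadratic convergence for $\theta=2$ was established in [10].

**Theorem 6.1:**
*Let $(\bar\lambda,\bar\mu)$ be noncritical, and let (1.3) hold with $\theta\in(0,4)$.*

*(a) The piecewise LM method for (6.18) converges locally with R-order $\min\{\theta+1,2,3-\theta/2\}$.*

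*(b) Under strict complementarity, it has R-order $\min\{\theta+1,2,5-\theta\}$. If moreover $\theta<7/2$, it has Q-order $\min\{\theta+1,2,8-2\theta\}$. In particular, convergence is then Q-quadratic for all $\theta\in[1,3]$.*

*Proof*
(a) The $P$-property holds as before. Let $F$ be a selection active at $\bar u$, and consider the polyhedron $S=\{u\in P\mid F'(\bar u)(u-\bar u)=0\}$. For $u\in S$, the first three components of $u-\bar u$ solve (6.19). Hence $x=\bar x$ on $S$.

For fixed $x$, the mapping $F$ is affine in the other variables. So the remainder $F(u)-F'(\bar u)(u-\bar u)$ vanishes when $x=\bar x$, and in particular $F=0$ on $S$. The derivative of the remainder tends to zero as $u\to\bar u$. The remainder is therefore $o(\|x-\bar x\|)=o(\operatorname{dist}(u,S))$. Hoffman's bound now gives

$$\operatorname{dist}(u,S)=O(\|F'(\bar u)(u-\bar u)\|)=O(\|F(u)\|)+o(\operatorname{dist}(u,S)).$$

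Thus (3.7) holds, and the branch coincides with $S$ near $\bar u$. Theorem 3.1(a) applies.

(b) For $\theta\le2$, use Theorem 3.1(c). Let $\theta>2$, and use the notation of Lemma 3.1. Only one selection $F$ is active at $\bar u$, and its last block is $(z_A,\mu_N)$. From the proof of Theorem 3.1(a), we know that $v\to0$, $m=O(r^2)$ and $d^+=O(r)$.

Put $t=\hat u^+-\hat u$. Then $v=t+O(r)$, and

$$t=(0,\eta,\zeta,0),\qquad\zeta_N=0,\qquad h'(\bar x)^\top\eta+g'(\bar x)^\top\zeta=0.$$

Since $x-\bar x=O(r)$, we get $F'(u)t=(\pi,0,0,0)$ with $\pi=O(r\|t\|)$.

Let $W$ be the subspace of directions whose $\mu_N$ and $z_A$ components vanish. It contains $t$. We construct $e\in W$ such that

$$F'(\hat u)e=-(\pi,0,0,0),\qquad e=O(r\|t\|).$$

Let $\Pi$ be the orthogonal projector onto $X=\ker h'(\bar x)\cap\ker g_A'(\bar x)$. Under strict complementarity, noncriticality says that $\Pi\Theta'_x(\bar x,\bar\lambda,\bar\mu)$ is invertible on $X$. Let $H$ be the value of $\Theta'_x$ at $\hat u$. By continuity, $\Pi H$ is invertible on $X$, with a uniformly bounded inverse.

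Choose $e_x\in X$ with $\Pi(He_x+\pi)=0$. Then $He_x+\pi\in X^\perp$, so the equation

$$h'(\bar x)^\top e_\lambda+g_A'(\bar x)^\top e_{\mu_A}=-(He_x+\pi)$$

is solvable. Take its least-norm solution, and put $e_{z_N}=-g_N'(\bar x)e_x$. This gives the required $e$. Consequently,

$$F'(u)(t+e)=(F'(u)-F'(\hat u))e=O(r^2\|t\|).$$

The $\mu_A$ and $z_N$ components of $u^+$ are positive. So small displacements of $u^+$ along $\pm(t+e)\in W$ remain in $P$. Optimality in (1.2) then gives

$$\sigma\langle v,t+e\rangle=-\langle\ell(u^+),F'(u)(t+e)\rangle=O(r^4\|t\|).$$

Since $\langle v,t+e\rangle=\|t\|^2+O(r\|t\|)$, we obtain $t=O(r+r^{4-\theta})$.

Thus $v=O(r^\alpha)$ with $\alpha=\min\{1,4-\theta\}$. Parts (ii) and (iii) of Lemma 3.1 give (2.4) with $\tau=1+\alpha$, and (2.5) with $\beta=2$. Theorem 2.1 completes the proof. □

The last example shows that the limits $3$ and $4$ in Theorem 6.1 are exact, as is the limit $4$ in Theorem 3.1(a). It also gives a rigorous instance of the loss of quadratic convergence observed numerically in [3].

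**Example 6.1:**
Let $f(x)=x$ and $h(x)=x^2/2$, with no inequality constraints. Then

$$\Phi(x,\lambda)=\big((1+\lambda)x,\ x^2/2\big),$$

and the multiplier $\bar\lambda=0$ is noncritical. Let $\sigma=\|\Phi\|^\theta$ with $\theta>3$, and let $x\ne0$. Write $v=(\xi,\eta)$ and $x^+=x+\xi$. The linearized residual has components

$$\ell_1=(1+\lambda)x^++x\eta,\qquad\ell_2=xx^+-x^2/2,$$

and the optimality conditions for (1.2) are

$$(1+\lambda)\ell_1+x\ell_2+\sigma\xi=0,\qquad x\ell_1+\sigma\eta=0.$$

Consider any sequence of points $u\to0$ along which $v\to0$. Parts (i) and (iii) of Lemma 3.1 give $x^+=o(x)$. The displayed equations then yield, in turn,

$$\ell_2\sim-x^2/2,\qquad\ell_1\sim x^3/2,\qquad\eta\sim-|x|^{4-\theta}/2.$$

For $\theta\ge4$, the last relation contradicts $v\to0$. Hence the steps from nonsolutions near $0$ are bounded away from zero, and the method does not converge locally in the sense of Section 2.

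For $\theta\in(3,4)$, we have $v\to0$ by (3.12), and

$$|x^+|=\frac{|\ell_1-x\eta|}{1+\lambda}\sim\frac12|x|^{5-\theta}.$$

So from every nonsolution close enough to $0$, the R-order is exactly $5-\theta<2$.
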